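# Optimal Last-Iterate Rates for Learning Nash Equilibria in General-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that advises self-interested agents must learn their environment from the advice they are willing to follow. A platform that recommends dispatch plans to competing delivery firms, for example, needs every recommendation to be close to an equilibrium. Existing guarantees do not provide this. Regret bounds for general-sum Markov games allow arbitrarily exploitable episodes at late times, and the known optimal last-iterate rates concern zero-sum games. How fast can the Nash gap of the deployed policy decrease in a general-sum Markov game? We determine the answer for two players. With Markov policies, the optimal rate is $t^{-1/4+o(1)}$ for every horizon $H\ge2$ and $t^{-1/3+o(1)}$ for $H=1$. With history-dependent policies, it is $t^{-1/3+o(1)}$ for every horizon and any number of players. The upper bounds need no assumption on the dynamics and are polynomial in the size of the game. Their main tool is the *steering equilibrium*, an approximate Markov equilibrium that covers any prescribed policy with no loss in the horizon. The lower bounds hold even for a centralized learner that observes all actions and rewards.

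## 1 Introduction

In many multi-agent systems, the policies used to collect data must themselves be acceptable to the agents. Consider a platform that recommends daily dispatch plans to two delivery firms. Morning decisions determine where the vehicles are in the afternoon, and the firms' interests are neither aligned nor opposed. The platform has to try unfamiliar plans in order to learn, but a firm will ignore a plan from which it can profitably deviate. The relevant guarantee is therefore **last-iterate convergence**: with high probability, the policy deployed in every episode $t$ has a Nash gap that vanishes at a prescribed rate.

The theory of general-sum Markov games mostly controls cumulative performance. Optimistic value iteration attains a cumulative Nash gap of $\widetilde O(\sqrt T)$ (Liu et al., 2021). This bounds the number of bad episodes, but does not say when they occur. Convergence of the iterates is known near equilibria that satisfy stability conditions (Giannou et al., 2022), and asymptotically in generic one-step games (Germano and Lugosi, 2007). For a single agent, Liu et al. (2024) show that elimination algorithms attain the rate $\widetilde O(t^{-1/2})$ in every round.

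Much more is known in the zero-sum case. Cai et al. (2023) give last-iterate rates under bandit feedback for matrix games and irreducible Markov games, and Zhang (2026b) obtains $\widetilde O(t^{-1/4})$ for discounted zero-sum Markov games. Fiegel et al. (2025, 2026) establish the exponent $1/4$ for uncoupled learners in matrix games that do not see the opponent's action. When actions are observed, the rate for matrix games improves to $\widetilde O(t^{-1/2})$ (Hait et al., 2026; Zhang, 2026a). In that setting, a last-iterate guarantee costs essentially nothing.

<u>These results leave a basic question open</u>: *What is the best last-iterate rate in a general-sum Markov game?* There are two difficulties. First, uniform exploration is too slow. If each of $N$ players explores with probability $\eta$ at every state, a given $H$-step path may be followed with probability only $\eta^{NH}$. Exploring more aggressively at rarely visited states can destroy the threats that sustain the equilibrium. Second, approximate equilibria do not form a convex set, so a learner may have to move to a distant profile about which it knows little.

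**Contributions.** We make three contributions.

First, we show that every Markov game has an $O(\eta)$-equilibrium in Markov policies whose occupancy measure is at least $\eta^N/2$ times that of any prescribed deterministic policy. This yields the rate $\widetilde O(t^{-1/(N+2)})$. To our knowledge, it is the first last-iterate rate for general-sum Markov games with arbitrary dynamics.

Second, we give an elimination method with rate $\widetilde O(t^{-1/(H+2)})$ for any number of players. The rate becomes $\widetilde O(t^{-1/3})$ if one player may remember a private coin flip during the episode.

Third, we prove that no learner can exceed the exponent $1/3$, and that no learner using Markov policies can exceed $1/4$ when $H\ge2$. Both bounds hold for two players with 48 actions each. Last-iterate convergence is therefore polynomially slower than average convergence in general-sum games, and the restriction to Markov policies has a further polynomial cost.

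Section 2 formulates the problem, Section 3 presents the methods, and Section 4 states the results. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Framework

**Notation and Preliminaries.** We write $[n]=\{1,\dots,n\}$ and use $\mathbb I\{\cdot\}$ for an indicator. Inequalities between measures hold entrywise. Logarithms are natural, and $\widetilde O$ hides logarithmic factors.

### 2.1 Episodic General-sum Markov Games

A game has $N\ge2$ players, horizon $H$, $S$ states and a fixed initial state. Each player has a finite action set, and $A$ is the number of joint actions. An *entry* is a triple $e=(h,s,a)$ of a step, a state and a joint action, so there are $d=HSA$ entries. At entry $e$, the environment draws a reward vector in $[0,1]^N$ with mean $r(e)$ and a next state from $P(\cdot\mid e)$. The law of this draw depends only on $e$.

A *general policy* of a player may depend on past states, past joint actions and private randomness. A *Markov policy* draws a fresh action from a distribution $\pi_{p,h}(\cdot\mid s)$. A *profile* $\pi$ assigns a policy to each player, and the players randomize independently.

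Let $\mu^\pi(e)$ be the probability of visiting $e$, and let $\mu_h^\pi(s)$ be the probability of being in state $s$ at step $h$. Player $p$ has value $V_p(\pi)=\sum_e\mu^\pi(e)r_p(e)$. The **Nash gap** is
$$
\operatorname{Gap}(\pi)=\max_{p\in[N]}\Big\{\sup_{\pi_p'}V_p(\pi_p',\pi_{-p})-V_p(\pi)\Big\},
$$
where the supremum is over general policies. Against Markov opponents, it is attained by a deterministic Markov policy. A Markov profile with zero gap exists by backward induction.

### 2.2 Last-iterate Guarantees

The learner knows the state and action sets, but not $P$ or $r$. In episode $t$, it selects a profile $\pi_t$ using all earlier data and its own randomness. It then observes the states, joint actions and reward vectors of one trajectory.

We call an exponent $\alpha$ *attainable* for $(N,H)$ if the following holds. For all state and action sets and every $\delta\in(0,1)$, there are a learner and a constant $C$ such that, in every game of that size,
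$$
\mathbb P\big(\operatorname{Gap}(\pi_t)\le Ct^{-\alpha}\ \text{ for all }t\ge1\big)\ge1-\delta. \tag{1}
$$
Let $\alpha_{\rm M}(N,H)$ be the supremum of the attainable exponents when every $\pi_t$ must be Markov. Let $\alpha_{\rm G}(N,H)$ be the supremum when general policies are allowed.

## 3 Proposed Methods: SteerNash and ProbeNash

**Model estimates.** Let $n_t(e)$ count the visits to $e$ before episode $t$. The estimated game $\widehat G_t$ uses empirical transitions and mean rewards, with arbitrary valid values at unvisited entries. Hats denote quantities computed in this game. Set
$$
\Lambda_n=S+\log(8Ndn^2/\delta),\qquad b(0)=1,\qquad b(n)=\min\{1,\sqrt{\Lambda_n/n}\},
$$
and let $b_t(e)=b(n_t(e))$. The true and estimated *uncertainties* of a profile are
$$
U_t(\pi)=\sum_e\mu^\pi(e)b_t(e),\qquad \widehat U_t(\pi)=\sum_e\widehat\mu^{\pi}(e)b_t(e).
$$

### 3.1 Method Based on Steering Equilibria

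**Steering equilibrium.** Fix a game $\widehat G$, a deterministic Markov profile $\nu$ and $\eta\in(0,1]$. For a Markov profile $\pi$, let $\widehat Q^{*}_{p,h}(s,a_p)$ be player $p$'s optimal action value against $\pi_{-p}$ in $\widehat G$. We call $\pi$ a *$(\nu,\eta)$-steering equilibrium* of $\widehat G$ if, for all $p,h,s$,
$$
\pi_{p,h}(\cdot\mid s)=\lambda_h(s)\,\mathbb I\{\cdot=\nu_{p,h}(s)\}+(1-\lambda_h(s))\,z_{p,h}(\cdot\mid s),
\qquad
\lambda_h(s)=\frac{\eta}{\max\{\eta,\widehat\mu_h^\pi(s)\}}, \tag{2}
$$
where $z_{p,h}(\cdot\mid s)$ is a distribution on the maximizers of $\widehat Q^*_{p,h}(s,\cdot)$.

The players thus follow $\nu$ rarely at common states and always at rare states. The rest of their behavior is a best response, so it accounts for any change in the threats at rare states. As in the perturbed games of Selten (1975), certain actions are forced with a minimum probability. Here that probability depends on the equilibrium's own occupancy measure.

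**Algorithm 1 (SteerNash).** In each episode $t$:

1. Compute a deterministic Markov profile $\nu_t$ that maximizes $\widehat U_t$, by dynamic programming over joint actions.
2. Set $u_t=\widehat U_t(\nu_t)$ and $\eta_t=\min\{1,2u_t\}$.
3. Deploy a $(\nu_t,\eta_t)$-steering equilibrium $\pi_t$ of $\widehat G_t$.

Step 1 follows the uncertainty-maximizing approach to reward-free exploration of Kaufmann et al. (2021).

### 3.2 Method Based on Unilateral Probes

**Candidate equilibria.** The second method learns only what is needed to test the remaining candidates, following the use of elimination by Liu et al. (2024). For a Markov profile $\pi$, let
$$
W_t(\pi)=\max_{p}\ \max_{\pi'_p\text{ Markov}}\widehat U_t(\pi_p',\pi_{-p}).
$$
Let $\mathcal C_0$ be the set of all Markov profiles.

**Algorithm 2 (ProbeNash).** In each episode $t$:

1. Set $\mathcal C_t=\{\pi\in\mathcal C_{t-1}:\widehat{\operatorname{Gap}}_t(\pi)\le4HW_t(\pi)\}$. If this set is empty, play an arbitrary Markov profile.
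2. Choose $\pi_t^\circ\in\mathcal C_t$ that maximizes $W_t$. Let the player $p$ and the deviation $\pi_p'$ attain $W_t(\pi_t^\circ)$.
3. Set $\nu_t=(\pi_p',\pi^\circ_{t,-p})$, $u_t=\widehat U_t(\nu_t)$ and $\eta_t=\min\{1,2u_t\}$.
4. Deploy $\pi_t^\circ$, except that player $p$ uses $\pi_p'$ when a private coin of bias $\eta_t$ lands heads.

In the *Markov version*, the coin is tossed afresh at every step. In the *one-coin version*, it is tossed once per episode.

All choices in both algorithms are made from semialgebraic sets and can be taken measurable. We make no claim of computational efficiency, since computing a Nash equilibrium is already PPAD-hard for $N=2$ and $H=1$ (Chen et al., 2009).

## 4 Theoretical Results

### 4.1 Upper Bounds

We first establish the properties of steering equilibria and then derive the rates. The proofs are in Appendix A.

**Theorem 1 (*Existence and coverage of steering equilibria*).** *Every game $\widehat G$ has a $(\nu,\eta)$-steering equilibrium for every deterministic Markov profile $\nu$ and every $\eta\in(0,1]$. Any such equilibrium $\pi$ satisfies*
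$$
\widehat{\operatorname{Gap}}(\pi)\le SH^2\eta .
$$
*If, in addition, $|\mu_h^\pi(s)-\widehat\mu_h^\pi(s)|\le\eta/2$ for all $h,s$, then in the true game*
$$
\mu^\pi\ge\tfrac12\eta^N\mu^\nu .
$$

The factor $\eta^N$ is paid once, however long the trajectory is. The model also needs only additive accuracy, so rare states need not be estimated accurately in advance.

To state the rates, define
$$
\Gamma_t=192H^3d\,\Lambda_t(1+\log t)=\widetilde O(H^4S^2A).
$$

**Theorem 2 (*Last-iterate rate of SteerNash*).** *With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge1$,*
$$
\operatorname{Gap}(\pi_t)\le12SH^4\,(\Gamma_t/t)^{1/(N+2)}.
$$

For two players, the exponent balances a perturbation of size $\eta$ against the estimation error from $t\eta^2$ samples. Xiang et al. (2026) use this balance in zero-sum matrix games. Theorem 1 makes it available at every horizon.

**Theorem 3 (*Last-iterate rate of ProbeNash*).** *Let $k=H$ for the Markov version of Algorithm 2 and $k=1$ for the one-coin version. With probability at least $1-\delta$, for all $t\ge1$,*
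$$
\operatorname{Gap}(\pi_t)\le24H^4\,(\Gamma_t/t)^{1/(k+2)}.
$$

### 4.2 Lower Bounds

**Theorem 4 (*Lower bounds for centralized learners*).** *Let $\kappa\in\{1,2\}$ and $\alpha>1/(\kappa+2)$. There is a $\delta>0$, depending only on $\kappa$ and $\alpha$, with the following property. No learner that deploys Markov profiles satisfies (1), for any constant $C$, in all two-player games with horizon $\kappa$, two states and 48 actions per player.*

The proof is in Appendix B. In the hard games, the players choose levels on a ladder and are penalized for getting ahead of each other. Exact equilibria lie at the top, and they depend on a parameter $\theta$ that is observed only there. The upper levels also expose a deviation of unknown value, which a profile with gap $g$ can test only with probability $O(g^\kappa)$.

A learner that promises a faster rate cannot rule out this deviation in time, so it must leave the upper levels. When it can finally return, its tolerance is too small for a gradual climb. It must then jump to the top and guess $\theta$.

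For $\kappa=2$, testing the deviation takes two actions in succession, and a Markov profile can give each only probability $O(g)$. A remembered coin correlates the two actions, which explains the difference between the two policy classes.

**Corollary 5 (*Optimal exponents*).** *For all $N\ge2$ and $H\ge1$,*
$$
\alpha_{\rm G}(N,H)=\frac13,\qquad
\frac1{2+\min\{N,H\}}\le\alpha_{\rm M}(N,H)\le\frac1{2+\min\{2,H\}}.
$$
*In particular, $\alpha_{\rm M}(2,H)=1/4$ for every $H\ge2$. Also, $\alpha_{\rm M}(N,1)=1/3$ and $\alpha_{\rm M}(N,2)=1/4$ for every $N\ge2$.*

In a two-player Markov game, $\widetilde O(\epsilon^{-2})$ episodes suffice to output an $\epsilon$-equilibrium (Liu et al., 2021). A learner that must deploy only Markov $\epsilon$-equilibria after some number of episodes, simultaneously for all $\epsilon$, faces the exponent $4$ in place of $2$.

## 5 Conclusion

We determined the optimal last-iterate exponent for two-player general-sum Markov games. We also determined it for any number of players when $H\le2$ or when history-dependent policies are allowed. The lower bounds are statistical, so they also apply to learners with less feedback or limited computation.

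Three questions remain. For Markov policies with $N\ge3$ and $H\ge3$, our bounds do not match. The failure probability in Theorem 4 depends on $\alpha$, and we have not determined the best exponent at one fixed confidence level. Finally, we have not optimized the dependence on $S$, $A$ and $H$.

---

Appendix A proves the upper bounds and Appendix B proves the lower bounds. Appendix C contains the standard auxiliary results that they use.

## A Proofs of the Upper Bounds

### A.1 Existence and Coverage of Steering Equilibria (Theorem 1)

**Step 1: Existence.** The Markov profiles form a compact convex product of simplices. Map each $\pi$ to the set of profiles given by the right side of (2), with $\lambda$ and $\widehat Q^*$ computed from $\pi$. This set is nonempty and convex. Both $\lambda$ and $\widehat Q^*$ are continuous in $\pi$, so the map has a closed graph. Kakutani's theorem gives a fixed point.

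**Step 2: Nash gap.** Let $\widehat V^*_{p,h}(s)=\max_{a_p}\widehat Q^*_{p,h}(s,a_p)$. Telescoping along a trajectory of $\pi$, as in Kakade and Langford (2002), shows that player $p$'s gain from a best response in $\widehat G$ equals
$$
\sum_{h,s}\widehat\mu_h^\pi(s)\sum_{a_p}\pi_{p,h}(a_p\mid s)\big[\widehat V^*_{p,h}(s)-\widehat Q^*_{p,h}(s,a_p)\big].
$$
By (2), the inner sum is at most $H\lambda_h(s)$. Since $\widehat\mu_h^\pi(s)\lambda_h(s)\le\eta$, the total is at most $SH^2\eta$.

**Step 3: Coverage.** Put $c=\eta^N/2$. We show by induction on $h$ that $\mu_h^\pi(s)\ge c\mu_h^\nu(s)$ for all $s$. This holds for $h=1$. Suppose that it holds at step $h$. The players randomize independently, so
$$
\mu^\pi(h,s,\nu_h(s))\ge\mu_h^\pi(s)\lambda_h(s)^N.
$$
If $\widehat\mu_h^\pi(s)\le\eta$, then $\lambda_h(s)=1$, and the right side is at least $c\mu_h^\nu(s)$. Otherwise $\mu_h^\pi(s)\ge\widehat\mu_h^\pi(s)/2$, and the right side is at least
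$$
\frac{\eta^N}{2\,\widehat\mu_h^\pi(s)^{N-1}}\ge c\ge c\mu_h^\nu(s).
$$
As $\nu$ is deterministic, this proves $\mu^\pi(e)\ge c\mu^\nu(e)$ for every entry at step $h$. Summing against $P(\cdot\mid e)$ completes the induction. ∎

### A.2 From Coverage to a Rate

In the rest of Appendix A, we work on the event of Lemma 3, which has probability at least $1-\delta$.

**Lemma 1.** *Let $\nu_t$ be Markov profiles, and set $u_t=\widehat U_t(\nu_t)$ and $\eta_t=\min\{1,2u_t\}$. Suppose that, for all $t\le T$,*
$$
\widehat U_t(\nu_T)\le u_t\qquad\text{and}\qquad\mu^{\pi_t}\ge\tfrac12\eta_t^k\mu^{\nu_t}.
$$
*Then $\eta_T\le4H^2(\Gamma_T/T)^{1/(k+2)}$.*

*Proof.* The function $b(n)$ is nonincreasing because $\Lambda_n\ge2$. Hence Lemma 4 gives, for $t\le T$,
$$
u_T\le2HU_T(\nu_T)\le2HU_t(\nu_T)\le4H^2\widehat U_t(\nu_T)\le4H^2u_t.
$$
It follows that $\eta_t\ge\eta_T/(4H^2)$.

An occupancy measure has total mass $H$. By the Cauchy–Schwarz inequality, Lemma 4 and $u_t\ge\eta_t/2$,
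$$
\sum_e\mu^{\pi_t}(e)b_t(e)^2\ge\frac{\eta_t^k}{2}\cdot\frac{U_t(\nu_t)^2}{H}\ge\frac{\eta_t^ku_t^2}{8H^3}\ge\frac{\eta_t^{k+2}}{32H^3}.
$$
Summing over $t\le T$ and applying (C.2) gives $T\big(\eta_T/(4H^2)\big)^{k+2}\le\Gamma_T$. ∎

### A.3 Last-iterate Rate of SteerNash (Theorem 2)

The profile $\nu_t$ maximizes $\widehat U_t$ over all Markov profiles, which gives the first hypothesis of Lemma 1. If $\eta_t=1$, then $\pi_t=\nu_t$ by (2). If $\eta_t<1$, Lemma 4 shows that the estimated state probabilities of $\pi_t$ have error at most $u_t=\eta_t/2$, so Theorem 1 applies. In both cases, the second hypothesis holds with $k=N$.

By Lemma 4, every value of every Markov profile is estimated within $2Hu_t$. When $\eta_t<1$, Theorem 1 therefore gives
$$
\operatorname{Gap}(\pi_t)\le SH^2\eta_t+4Hu_t\le3SH^2\eta_t.
$$
The final bound also holds when $\eta_t=1$, because every gap is at most $H$. Lemma 1 completes the proof. ∎

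### A.4 Last-iterate Rate of ProbeNash (Theorem 3)

By Lemma 4, every Markov profile satisfies
$$
|\operatorname{Gap}(\pi)-\widehat{\operatorname{Gap}}_t(\pi)|\le4HW_t(\pi).
$$
The compact set $\mathcal C_t$ thus contains every Markov equilibrium and is nonempty. Moreover,
$$
\operatorname{Gap}(\pi_t^\circ)\le\min\{H,8Hu_t\}\le4H\eta_t.
$$

In either version, some coin lands heads with probability at most $H\eta_t$. Whatever the other players do, the probe therefore changes each value by at most $H^2\eta_t$. Hence
$$
\operatorname{Gap}(\pi_t)\le4H\eta_t+2H^2\eta_t\le6H^2\eta_t.
$$

All coins land heads with probability $\eta_t^k$, so $\mu^{\pi_t}\ge\eta_t^k\mu^{\nu_t}$. For $t\le T$, we have $\pi_T^\circ\in\mathcal C_t$, and so $\widehat U_t(\nu_T)\le W_t(\pi_T^\circ)\le u_t$. Lemma 1 completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 Construction of the Hard Games

The games have known parameters $\varepsilon,\xi,\gamma\in(0,1/100]$ and unknown parameters $f\in[0,1/2]$ and $\theta\in[-1/2,1/2]$. We write $q$ for the opponent of player $p$.

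An action of player $p$ consists of a *level* $L_p\in\{0,\dots,12\}$, an *alarm* $B_p\in\{0,1\}$ and a *sign* $\sigma_p\in\{-1,1\}$. The choice $B_p=1$ is available only if $L_p\ge2$, so there are 48 actions. Put
$$
w(\ell)=\varepsilon+\xi\,\mathbb I\{\ell\ge9\}.
$$
The first-step rewards are sums of the following terms.

- **Penalty.** Player $p$ loses $10$ if $L_p\ge L_q+2$, or if $L_p\ge1$ and $B_q=1$. The penalty is charged at most once.
- **Bonus.** Player $p$ receives $L_p\,w(L_q)$.
- **Fees.** Player 1 loses $\gamma B_1$, and player 2 loses $w(L_1)B_2$.
- **Transfer.** If $L_1=L_2=12$, a variable $Y\in\{-1,1\}$ with mean $\theta$ is drawn. Player 2 then pays $\sigma_1(\sigma_2-Y)$ to player 1.

The remaining rule involves a variable $Z\in\{-1,1\}$ with mean $f$.

- **Horizon $\kappa=1$.** If $B_1=1$ and $L_2\ge6$, then $Z$ is drawn and player 1 receives $Z$.
- **Horizon $\kappa=2$.** The game moves to a state $s^\circ$ if $B_1=1$ and $L_2\ge6$, or if $B_2=1$ and $L_1\ge5$. Otherwise it moves to a state with zero rewards. At $s^\circ$, player 1 either *claims* or *declines*, according to the sign of its action. If it claims, then $Z$ is drawn, player 1 receives $Z-\gamma$, and player 2 receives $1$. If it declines, both receive zero.

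All rewards lie in $[-15,15]$. Applying $x\mapsto(x+15)/30$ at every entry maps them to $[0,1]$ and divides all gaps by 30, so we work on the original scale. We reveal every draw of $Y$ and $Z$ to the learner, which can only help it.

For a Markov profile $\pi$, let $\beta$ be the probability of claiming at $s^\circ$, and define
$$
\begin{gathered}
x_p=\mathbb P(B_p=1),\qquad w_p=\mathbb E\,w(L_q),\qquad j=\min\{\ell:\mathbb P(L_1\le\ell)\ge1/2\},\\
\Delta=\mathbb P\big(|L_1-L_2|\ge2\ \text{ or }\ B_1=1\ \text{ or }\ B_2=1\big).
\end{gathered}
$$
Let $\rho_Y$ and $\rho_Z$ be the probabilities that $Y$ and $Z$ are drawn. Let $\widehat\theta=\mathbb E[\sigma_2\mid L_2=12]$, with value zero if the conditioning event is null. These quantities are functions of $\pi$ that do not depend on $f$ or $\theta$.

### B.2 Structure of Approximate Equilibria

**Lemma 2.** *Let $\pi$ be a Markov profile with $\operatorname{Gap}(\pi)\le g\le1/100$.*

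1. *If $\varepsilon\le g$, and either $j\le6$ or $\xi\le g$, then $\rho_Z\le300g^\kappa$.*
2. *If $f>2g+3\gamma$, then $j\le6$.*
3. *If $j\le9$, then $\rho_Y\le g^2$.*
4. *Let $f=0$. If $j\ge10$ and $g\le\gamma\xi^2/400$, or if $g\le\gamma\varepsilon^2/100$, then $j=12$ and $|\widehat\theta-\theta|\le4g$.*

*Proof.* Level 0 gives a player exactly zero against any opponent, so $V_1+V_2\ge-2g$.

On the event that defines $\Delta$, at least one player is penalized. Indeed, an alarm by $q$ penalizes $p$ if $L_p\ge1$, and otherwise $L_q\ge L_p+2$. The variable $Z$ is drawn only on this event, and each draw adds at most 2 to the expected sum of rewards. The transfer cancels in this sum. Hence $-2g\le-8\Delta+12(w_1+w_2)$, which gives
$$
\Delta\le\tfrac14g+\tfrac32(w_1+w_2)\le\tfrac1{16}. \tag{B.1}
$$

Both $\{L_1\le j\}$ and $\{L_1\ge j\}$ have probability at least $1/2$. Independence gives the first inequality below. The second follows from the first, since $\mathbb P(|L_2-j|\le1)\ge7/8$:
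$$
\mathbb P(|L_2-j|\ge2)\le2\Delta,\qquad\mathbb P(|L_1-j|\ge3)\le2\Delta. \tag{B.2}
$$
We will also use the fact that a player's own alarm does not affect its penalty, its bonus or the transfer.

**Part 1.** If $\xi\le g$, then $w_p\le2g$. If $j\le6$, then (B.2) gives $w_p\le g+\Delta/50$. In that case (B.1) gives $\Delta\le4g$, and again $w_p\le2g$. In both cases, (B.1) yields $\Delta\le7g$. This settles $\kappa=1$, where $\rho_Z\le\Delta$.

For $\kappa=2$, independence and $x_p\le\Delta$ give
$$
\rho_Z\le\Delta\,\beta\,\big\{\mathbb P(L_1\ge5)+\mathbb P(L_2\ge6)\big\}. \tag{B.3}
$$
We claim that $\beta\,\mathbb P(L_1\ge5)\le14g$. For $j\le2$, this follows from (B.2). For $j\ge3$, we have $\mathbb P(L_2\ge2,B_2=0)\ge1-3\Delta\ge1/2$. Let player 2 deviate by raising its alarm whenever $L_2\ge2$. The extra fee is at most $w_2$, and the probability of reaching $s^\circ$ increases by at least $\frac12\mathbb P(L_1\ge5,B_1=0)$. Thus
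$$
\tfrac12\beta\{\mathbb P(L_1\ge5)-\Delta\}\le g+w_2\le3g,
$$
which proves the claim.

If $j\le4$, then $\mathbb P(L_2\ge6)\le14g$ by (B.2). If $j\ge5$, then $\mathbb P(L_1\ge5)\ge1/2$, so the claim gives $\beta\le28g$. In either case, (B.3) gives $\rho_Z\le7g\cdot42g\le300g^2$.

**Part 2.** Suppose that $j\ge7$. By (B.2), the event $\{L_1\ge2,\ L_2\ge6,\ B_1=B_2=0\}$ has probability at least $1-5\Delta\ge1/2$. On this event, $Z$ is not drawn.

Let player 1 raise its alarm whenever $L_1\ge2$, and always claim. The probability of drawing $Z$ increases by at least $1/2$. Each draw is worth at least $f-\gamma>0$ to player 1, and the extra fee is at most $\gamma$. The gain is at least $(f-3\gamma)/2>g$, a contradiction.

**Part 3.** If $j\le9$, the definition of $j$ and (B.2) give $\mathbb P(L_q\le10)\ge1/2$ for both players. An action at level 12 therefore has expected penalty at least 5. Its bonus is at most $0.24$, the transfer contributes at most 2, and the rule involving $Z$ contributes at most 1. Its expected payoff is thus below $-1$.

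Replacing all such actions by level 0 gains at least $\mathbb P(L_p=12)$. Hence $\mathbb P(L_p=12)\le g$ for both players, and $\rho_Y\le g^2$.

**Part 4.** Put $\underline w=\min\{w_1,w_2\}$. We always have $\underline w\ge\varepsilon$. If $j\ge10$, then the definition of $j$ and (B.2) give $\underline w\ge\xi/2$. Either hypothesis therefore implies $g\le\gamma\underline w^2/100$.

We first bound the alarm probabilities. Player 1 can drop its alarm and always decline. Since $f=0$, this shows that $\gamma x_1\le g$ and, when $\kappa=2$, that $\gamma\rho_Z\le g$. Player 2 can drop its alarm. It saves $w_2x_2$, and it loses at most $\rho_Z$ when $\kappa=2$ and nothing when $\kappa=1$. Thus $w_2x_2\le2g/\gamma$, and
$$
x_1,x_2\le\frac{2g}{\gamma\underline w}\le\frac{\underline w}{50}.
$$

Next, we show by induction on $\ell=0,\dots,11$ that both players satisfy
$$
\mathbb P(L_p=\ell)\le2g/\underline w\le\underline w/50.
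$$
Let player $p$ replace level $\ell$ by $\ell+1$, keeping its alarm. If $\ell+1=12$, it chooses a sign that makes its expected receipt from the transfer nonnegative. This is possible because $|\theta|<1$.

Condition on $L_p=\ell$. The expected bonus increases by at least $\underline w$. A new penalty occurs only if $L_q=\ell-1$ or $B_q=1$. The only other possible loss comes from a new visit to $s^\circ$, which requires $B_q=1$ and costs at most $\gamma$ in expectation. The conditional gain is therefore at least
$$
\underline w-10\,\mathbb P(L_q=\ell-1)-11x_q\ge\underline w/2.
$$
Here the probability term vanishes for $\ell=0$ and is bounded by the induction hypothesis otherwise. The total gain is at most $g$, which completes the induction. It follows that $\mathbb P(L_p=12)\ge3/4$ for both players, so $j=12$.

Finally, let
$$
D_1=\mathbb E[\sigma_1\mathbb I\{L_1=12\}],\qquad D_2=\mathbb E[(\sigma_2-\theta)\mathbb I\{L_2=12\}].
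$$
The expected transfer is $D_1D_2$. By choosing its best sign, player 1 gains $\mathbb P(L_1=12)|D_2|-D_1D_2$. By redrawing its sign with mean $\theta$, player 2 gains $D_1D_2$. Adding the two gains yields
$$
\mathbb P(L_1=12)\,\mathbb P(L_2=12)\,|\widehat\theta-\theta|\le2g,
$$
and hence $|\widehat\theta-\theta|\le4g$. ∎

### B.3 Lower Bounds for Centralized Learners (Theorem 4)

Decreasing $\alpha$ weakens (1), so we may assume that $\alpha<1/\kappa$. Set
$$
\omega=1-\kappa\alpha>0,\qquad\psi=2\alpha-\omega=(\kappa+2)\alpha-1>0.
$$
Choose $v>1$ with $v\omega<2\alpha$. Choose a positive integer $K$ with $v^K\psi>4\alpha$ and $v^K\omega\ge1$, and put $\delta=1/(K+2)$.

Suppose that some learner satisfies (1) with this $\delta$. Write its bound on the original reward scale as $g_t=Ct^{-\alpha}$. Then $\sum_{s\le t}g_s^\kappa=O(t^\omega)$, where implied constants may depend on $C$, $\alpha$ and $\kappa$.

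**Step 1: Choice of parameters.** Let $n\to\infty$ through the integers. Set $t_i=\lceil n^{v^i}\rceil$ for $0\le i\le K$, let $T=t_K$, and define
$$
\xi=g_{t_0},\qquad\varepsilon=g_T,\qquad\gamma=400g_T/\xi^2,\qquad f_i=3g_{t_i}+3\gamma\quad(0\le i<K).
$$
The choices of $v$ and $K$ give
$$
g_{t_i}^2t_{i+1}^\omega=O\big(n^{v^i(v\omega-2\alpha)}\big)=o(1),\qquad
\gamma^2T^\omega=O(n^{4\alpha}T^{-\psi})=o(1).
$$
Consequently,
$$
f_i^2\,t_{i+1}^\omega=o(1)\qquad(0\le i<K). \tag{B.4}
$$
For large $n$, all parameters lie in the ranges required in Section B.1.

Let $\mathbb P_f$ be the law of the interaction when $\theta$ is uniform on $[-1/2,1/2]$ and the other unknown parameter is $f$. Let $\mathcal G$ be the event that, in the game with $f=0$, we have $\operatorname{Gap}(\pi_t)\le g_t$ for all $t$. By assumption, $\mathbb P_0(\mathcal G)\ge1-\delta$.

**Step 2: The learner avoids the upper levels between $t_0$ and $T$.** Define
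$$
\tau=\inf\{t>t_0:j(\pi_t)\ge7\},\qquad\zeta=\inf\{t\ge1:\rho_Z(\pi_t)>10^4g_t^\kappa\}.
$$
On $\mathcal G$, every $t\le T$ with $t<\tau$ satisfies $\rho_Z(\pi_t)\le10^4g_t^\kappa$. This is trivial if $g_t>1/100$. Otherwise it follows from Lemma 2(1), because $\varepsilon\le g_t$, and either $t\le t_0$ and $\xi\le g_t$, or $j(\pi_t)\le6$. Therefore
$$
\mathcal G\cap\{\tau\le T\}\subseteq\bigcup_{i<K}E_i,\qquad E_i=\{t_i<\tau\le t_{i+1},\ \tau\le\zeta\}.
$$

On $E_i$, we have $g_\tau\le1/100$ and $f_i>2g_\tau+3\gamma$. By Lemma 2(2), the profile $\pi_\tau$ then violates the guarantee in the game with parameter $f_i$. Hence $\mathbb P_{f_i}(E_i)\le\delta$.

Stop the interaction just after the profile for episode $\min\{\zeta,t_{i+1}\}$ is chosen, before it is played. The stopped interaction determines $E_i$. Its expected number of draws of $Z$ is at most $10^4\sum_{t\le t_{i+1}}g_t^\kappa=O(t_{i+1}^\omega)$.

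Only these draws have different conditional laws under $\mathbb P_0$ and $\mathbb P_{f_i}$. Each contributes relative entropy $-\frac12\log(1-f_i^2)\le f_i^2$. By the chain rule (see Lattimore and Szepesvári, 2020, Chapter 15) and (B.4), the relative entropy between the stopped laws is $o(1)$. Pinsker's inequality gives $\mathbb P_0(E_i)\le\delta+o(1)$, and so
$$
\mathbb P_0(\mathcal G,\ \tau\le T)\le K\delta+o(1). \tag{B.5}
$$

**Step 3: A later return requires guessing $\theta$.** Let $F=\mathcal G\cap\{\tau>T\}$ and $\tau'=\inf\{t>t_0:j(\pi_t)\ge10\}$. On $F$, three statements hold.

- We have $T<\tau'<\infty$. Finiteness follows from Lemma 2(4), since eventually $g_t\le\gamma\varepsilon^2/100$.
- For $t_0<t<\tau'$, Lemma 2(3) gives $\rho_Y(\pi_t)\le g_t^2$.
- Since $g_{\tau'}\le g_T=\gamma\xi^2/400$, Lemma 2(4) gives $|\widehat\theta(\pi_{\tau'})-\theta|\le4g_{\tau'}$.

Fix $M\in\{T,2T,4T,\dots\}$ and let $F_M=F\cap\{M<\tau'\le2M\}$. Let $R$ count the draws of $Y$ in episodes $t\le t_0$, together with those in episodes $t_0<t\le2M$ for which $\rho_Y(\pi_t)\le g_t^2$. On $F_M$, at most $R$ draws precede episode $\tau'$.

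We have $t_0\le T^\omega$, and $g_t^2\le g_t^\kappa$ for $t>t_0$. Hence $\mathbb E_0R=O(M^\omega)$. With $m=\lceil M^{\omega+\psi/2}\rceil$, Markov's inequality gives
$$
\mathbb P_0(R>m)=O(M^{-\psi/2}).
$$

Represent the successive draws of $Y$ by a sequence $Y_1,Y_2,\dots$ that is i.i.d. given $\theta$. All other sources of randomness are independent of $\theta$ and of this sequence. Define an estimator of $\theta$ by simulating the interaction with $Y_1,\dots,Y_m$. It outputs $\widehat\theta(\pi_{\tau'})$ if $\tau'\le2M$ is reached without needing further draws, and zero otherwise.

On $F_M\cap\{R\le m\}$, this estimator has error at most $4g_M$. Lemma 5 gives
$$
\mathbb P_0(F_M,\ R\le m)=O(g_M\sqrt m)=O(M^{-\psi/4}).
$$
Summing over $M$ yields $\mathbb P_0(F)=O(T^{-\psi/4})=o(1)$.

Together with (B.5), this gives $1-\delta\le K\delta+o(1)$, which is false for $\delta=1/(K+2)$ and large $n$. ∎

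### B.4 Optimal Exponents (Corollary 5)

Theorems 2 and 3 show that every exponent below $1/(2+\min\{N,H\})$ is attainable with Markov policies. Theorem 3 shows that every exponent below $1/3$ is attainable with general policies.

For the converse, pad the games of Section B.1 with players who have one action and with steps that have constant rewards. In the padded games with $\kappa=1$, only the laws of the first actions matter, so general policies give no advantage over Markov policies. Theorem 4 then gives $\alpha_{\rm M}\le\alpha_{\rm G}\le1/3$. When $H\ge2$, the padded games with $\kappa=2$ give $\alpha_{\rm M}\le1/4$. ∎

## C Auxiliary Results

**Lemma 3 (Concentration).** *For any learner, the following hold together with probability at least $1-\delta$. For all $t,e,p$,*
$$
\operatorname{TV}\big(\widehat P_t(\cdot\mid e),P(\cdot\mid e)\big)\le b_t(e),\qquad|\widehat r_{t,p}(e)-r_p(e)|\le b_t(e). \tag{C.1}
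$$
*For all $T\ge1$,*
$$
\sum_{t\le T}\sum_e\mu^{\pi_t}(e)b_t(e)^2\le6d\Lambda_T(1+\log T). \tag{C.2}
$$

*Proof.* Represent the observations at each entry by an i.i.d. sequence. Apply Hoeffding's inequality to its first $n$ terms, for each subset of states and each reward coordinate. A union bound shows that (C.1) fails with probability at most
$$
d\sum_{n\ge1}(2^S+2N)\exp(-2\Lambda_n)\le\delta/2.
$$

Let $X_t\in[0,H]$ be the sum of $b_t(e)^2$ over the entries visited in episode $t$. Its mean given the past and $\pi_t$ is $\overline X_t=\sum_e\mu^{\pi_t}(e)b_t(e)^2$. An entry is visited at most once per episode, so
$$
\sum_{t\le T}X_t\le d\sum_{n=0}^{T}b(n)^2\le2d\Lambda_T(1+\log T).
$$
Since $\exp(-x)\le1-x/2$ on $[0,1]$, the process $\exp\{\sum_{t\le T}(\overline X_t/2-X_t)/H\}$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta/2$,
$$
\sum_{t\le T}\overline X_t\le2\sum_{t\le T}X_t+2H\log(2/\delta)\qquad\text{for all }T.
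$$
This implies (C.2), because $H\le d$ and $\log(2/\delta)\le\Lambda_T$. ∎

The next result is a form of the simulation lemma of Kearns and Singh (2002).

**Lemma 4 (Model comparison).** *Under (C.1), every Markov profile $\pi$ satisfies*
$$
|\mu_h^\pi(s)-\widehat\mu_h^\pi(s)|\le\widehat U_t(\pi),\qquad|V_p(\pi)-\widehat V_p(\pi)|\le2H\widehat U_t(\pi),
$$
*and*
$$
U_t(\pi)\le2H\widehat U_t(\pi),\qquad\widehat U_t(\pi)\le2HU_t(\pi).
$$

*Proof.* Couple the trajectories in the two games by using the same actions and maximally coupled transitions until they first differ. They first separate just after entry $e$ with probability at most $\min\{\mu^\pi(e),\widehat\mu^\pi(e)\}\,b_t(e)$. The total variation distance $D$ between the state–action trajectories therefore satisfies
$$
D\le\min\{U_t(\pi),\widehat U_t(\pi)\}.
$$
This proves the first bound.

The sums of $r_p$ and of $b_t$ along a trajectory lie in $[0,H]$. Hence $|V_p(\pi)-\widehat V_p(\pi)|\le HD+\widehat U_t(\pi)$ and $|U_t(\pi)-\widehat U_t(\pi)|\le HD$. The remaining bounds follow from $H+1\le2H$. ∎

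**Lemma 5 (Guessing a mean).** *Let $\theta$ be uniform on $[-1/2,1/2]$. Given $\theta$, let $Y_1,\dots,Y_m\in\{-1,1\}$ be i.i.d. with mean $\theta$, where $m\ge1$. There is an absolute constant $c$ such that every estimator $\widetilde\theta$ based on these variables and on independent randomness satisfies*
$$
\mathbb P(|\widetilde\theta-\theta|\le x)\le c\,x\sqrt m\qquad\text{for all }x>0.
$$

*Proof.* Condition on the independent randomness, and let $p_\theta(y)$ be the probability of the sequence $y$. The probability in question equals
$$
\sum_y\int_{-1/2}^{1/2}p_\theta(y)\,\mathbb I\{|\widetilde\theta(y)-\theta|\le x\}\,d\theta\le2x\sum_y\sup_\theta p_\theta(y).
$$
Group the sequences by their number of ones. Each of the $m+1$ groups contributes a binomial point probability with success parameter in $[1/4,3/4]$. By Stirling's formula, such probabilities are uniformly $O(m^{-1/2})$. The last sum is therefore $O(\sqrt m)$. ∎
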